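\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\el}{\underline{\varepsilon}}
\newcommand{\eu}{\overline{\varepsilon}}
\newcommand{\Op}{O_{\prec}}
\allowdisplaybreaks

\title{On Uniform Limit Laws for Double Smoothed Volatility Estimation of Recurrent Jump-Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We approximate the double smoothed volatility estimator of a Harris recurrent jump-diffusion by a Gaussian field, uniformly in the level and in both bandwidths. We then prove a Gumbel law for its studentized maximal deviation, which gives asymptotically exact confidence bands with a data-driven bandwidth. The process may be null recurrent, with no regular variation condition, and its jumps need only a moment of order greater than four. The centering has a transition when the ratio of the bandwidths is of inverse logarithmic order. The order of the condition on the sampling interval cannot be improved.
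\end{abstract}

\section{Introduction}

Option prices and risk limits depend on how the conditional variance of an asset or an interest rate changes with its level. Many practical questions, such as the fit of a parametric model, concern the whole variance curve. They call for confidence bands. Since stationarity of financial series is often doubtful, the bands should not presuppose it.

We consider a nonexplosive c\`adl\`ag strong Markov process on an interval $\mathscr D$ which, from every starting point, satisfies
\begin{equation}\label{model}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+\int z\,\bar\nu(dt,dz).
\end{equation}
Here $W$ is a Brownian motion and $\bar\nu$ is the jump measure of $X$ minus its compensator $F(X_{t-},dz)\,dt$. The compound Poisson specification corresponds to $F(x,\mathbb R)<\infty$. We also allow jumps of infinite activity or infinite variation.

Bandi and Nguyen \cite{bn} estimated the infinitesimal moments of recurrent jump-diffusions by kernel methods. Song \cite{song} applied the double smoothing of Bandi and Phillips \cite{bp} to the second moment, and stated strong consistency and asymptotic normality at a fixed level. Park and Wang \cite{pw} and Kim, Park and Wang \cite{kpw} developed the pointwise theory for local linear, threshold and bipower estimators. Pointwise limits for null recurrent processes are commonly derived under regular variation of the occupation times; see \cite{kt,ue}. Uniform rates of convergence for nonstationary time series are given in \cite{gklt,wc,du}. Distributional results for the maximal deviation go back to Bickel and Rosenblatt \cite{br}, and were obtained for stationary or positive recurrent data in \cite{nk,lw,cc}. We know of no published result of this kind for null recurrent jump-diffusions.

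This paper strengthens the central limit theorem of \cite{song} in two steps. Theorem \ref{t1} couples the estimator with a single Brownian motion, simultaneously for all levels and both bandwidths. Theorem \ref{t2} gives the limit law of the studentized maximal deviation. It does without the restriction linking moments and bandwidth that appears even in the stationary theory of \cite{lw}. The main difficulty is that the amount of information in the sample is random and depends on the jumps being measured. We separate it from the noise, with a polynomially small error, for an arbitrary law of the return times.

Section 2 states the assumptions and results. Section 3 contains the lemmas and proofs.

\section{Technical assumptions and large sample properties}

The infinitesimal conditional moments of \eqref{model} are
\[
M^2(x)=\sigma^2(x)+\int z^2F(x,dz),\qquad M^k(x)=\int z^kF(x,dz),\quad k=3,4 .
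\]
We observe $Y_j=X_{j\Delta_n}$, $0\le j\le n$, where $\Delta_n\to0$ and $T=n\Delta_n\to\infty$. The initial law is arbitrary and fixed. Put
\[
\xi_j=(Y_{j+1}-Y_j)^2,\qquad \Lambda_n=\Delta_n\sum_{j<n}\delta_{Y_j},\qquad H_y=[y-\e,y+\e].
\]
The inner bandwidth is $\e$ and the outer one is $h=\phi\e$, where $0\le\phi\le\bar\phi$ and $\bar\phi\ge1$ is fixed. Let $Q(dy)$ be the probability measure proportional to $K((y-x)/h)\Lambda_n(dy)$. If $h=0$ or this measure vanishes, let $Q=\delta_x$. The double smoothed estimator, in the form analysed in \cite{song}, is
\begin{equation}\label{est}
\hat M_n^2(x)=\sum_{j<n}g(Y_j)\,\xi_j,\qquad g(a)=\int\frac{1_{H_y}(a)}{\Lambda_n(H_y)}\,Q(dy).
\end{equation}
Its variance and the occupation density are estimated by
\[
\hat V_n(x)=\sum_{j<n}g(Y_j)^2\xi_j^2,\qquad \hat L_n(x)=\frac{\Lambda_n(H_x)}{2\e}.
\]
Fix nondegenerate compact intervals $I,J$ and an open interval $O$ with $I\subset\operatorname{int}J$ and $J\subset O\subset\mathscr D$.

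\begin{ass}\label{a1}
For some $p>4$ and all $x\in\mathscr D$,
\[
|\mu(x)|+|\sigma(x)|\le C(1+|x|),\qquad \int|z|^kF(x,dz)\le C(1+|x|)^k,\quad k\in\{2,p\}.
\]
On $O$, the functions $\mu$ and $M^4$ are Lipschitz, $M^4>0$, and $M^2$ is twice continuously differentiable.
\end{ass}

\begin{ass}\label{a2}
$X$ is Harris recurrent, and its invariant measure $s$ has a positive $C^1$ density $s(x)$ on $O$. There are $t_0,\alpha>0$ and a probability measure $\Pi_0$ such that the transition kernel satisfies $P_{t_0}(y,\cdot)\ge\alpha\Pi_0$ for $y\in J$.
\end{ass}

\begin{remark}
The minorization is automatic if, on $O$, the jump intensity is bounded and $\sigma$ is positive and Lipschitz. Indeed, until it jumps or leaves a neighbourhood of $J$, the process is then a regular diffusion killed at a bounded rate, which has a positive continuous transition density \cite[\S4.11]{im}. A null recurrent example for both assumptions is any centered L\'evy process with a Gaussian part and a nonzero L\'evy measure having a finite $p$th moment.
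\end{remark}

\begin{ass}\label{a3}
$K$ is a symmetric Lipschitz probability density on $\mathbb R$, supported in $[-1,1]$.
\end{ass}

The effective time span is $v_n=E\Lambda_n(J)$. Lemma \ref{lreg} shows that $v_n\to\infty$ and $\Lambda_n(J)\asymp_Pv_n$, meaning that both ratios are bounded in probability. We consider levels in a deterministic interval $I_n\subset I$, possibly a single point, and bandwidths in a deterministic range $[\el_n,\eu_n]$. Set $w_n=v_n(|I_n|+\eu_n)$.

\begin{ass}\label{a4}
$w_n\to\infty$ and, for some $c_0>0$ and all large $n$,
\[
\Delta_n+\eu_n\le w_n^{-c_0},\qquad v_n\el_n\ge w_n^{c_0}(v_n\eu_n)^{4/p}.
\]
\end{ass}

\begin{remark}
No relation between $\Delta_n$ and the bandwidths is required, and $h$ has no lower bound.
\end{remark}

Define the effective kernel and the associated constants by
\begin{gather*}
G_\phi(z)=\frac12\int K(t)1_{\{|z-\phi t|\le1\}}dt,\qquad \theta_\phi=2\int G_\phi^2,\qquad \lambda_\phi=\frac{\int (G_\phi')^2}{\int G_\phi^2}\quad(\phi>0),\\
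\Gamma_\phi(x)=\Big(\frac13+\phi^2\int t^2K(t)dt\Big)\Big[\frac12(M^2)''(x)+(M^2)'(x)\frac{s'(x)}{s(x)}\Big].
\end{gather*}
The quantities $\theta_\phi$ and $\Gamma_\phi$ agree with those of \cite{song}, and $\theta_0=1$. For a two-sided Brownian motion $B$, the field
\[
Z_B(x,\e,\phi)=\sqrt{\frac2{\theta_\phi\e}}\int G_\phi\Big(\frac{a-x}{\e}\Big)dB(a)
\]
has standard normal marginals.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a4} hold, and suppose that
\begin{equation}\label{strong}
v_n\el_n\ge w_n^{4/p+c_0}.
\end{equation}
On an extended probability space there are Brownian motions $B_n$, and variables $L_n^*\asymp_Pv_n$ independent of $B_n$, with the following properties. For some $c>0$, uniformly in $(x,\e,\phi)\in I_n\times[\el_n,\eu_n]\times[0,\bar\phi]$,

(i) $\hat L_n(x)=L_n^*s(x)\{1+O_P(w_n^{-c})\}$ and $\hat V_n(x)=\dfrac{\theta_\phi M^4(x)}{2\e\hat L_n(x)}\{1+O_P(w_n^{-c})\}$;

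(ii) the estimator satisfies
\begin{equation}\label{expansion}
\hat M_n^2(x)-M^2(x)-\e^2\Gamma_\phi(x)=\sqrt{\frac{\theta_\phi M^4(x)}{2\e\hat L_n(x)}}\,\big\{Z_{B_n}(x,\e,\phi)+O_P(w_n^{-c})\big\}+o_P(\e^2)+O_P(\Delta_n).
\end{equation}
\end{theorem}

For the second theorem, take the bandwidths
\[
\hat\e_n=b_n\Lambda_n(I)^{-\gamma},\qquad \hat h_n=\phi_n\hat\e_n,
\]
where $\gamma\ge0$, $b_n>0$ and $\phi_n\in[0,\bar\phi]$ are deterministic. The choice $\gamma=0$ gives nonrandom bandwidths. Put
\[
e_n=b_nv_n^{-\gamma},\qquad \hat a_n=\sqrt{2\log(|I|/\hat\e_n)},\qquad
\mathcal T_n(x)=\frac{\hat M_n^2(x)-M^2(x)-\hat\e_n^2\Gamma_{\phi_n}(x)}{\hat V_n(x)^{1/2}}.
\]
For $\beta\in[0,\infty)$ let $\chi_\beta(t)=\int K(y)\{B(t+\beta y)-B(\beta y)\}dy$, and define
\[
\mathcal H(\beta)=\lim_{S\to\infty}\frac1S\,E\exp\sup_{0\le t\le S}\Big\{\chi_\beta(t)-\frac12\operatorname{Var}\chi_\beta(t)\Big\}.
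\]
This is a generalized Pickands constant, as in \cite{de}. It exists in $(0,\infty)$ by Lemma \ref{lext}.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold. Suppose that, for some $c>0$,
\begin{equation}\label{band}
v_ne_n\ge v_n^{c},\qquad v_ne_n^5\log v_n=O(1),\qquad v_ne_n\Delta_n^2\log v_n\to0,
\end{equation}
and that $2\phi_n\log(1/e_n)\to\beta\in[0,\infty]$. Then, for every $z\in\mathbb R$,
\begin{equation}\label{gumbel}
P\Big(\sup_{x\in I}|\mathcal T_n(x)|\le\hat a_n+\frac{d_n+z}{\hat a_n}\Big)\longrightarrow\exp(-2e^{-z}),
\end{equation}
where

(i) $d_n=\log\{\hat a_n\mathcal H(\beta)/\sqrt{2\pi}\}$ if $\beta<\infty$;

(ii) $d_n=\log\{\sqrt{\lambda_{\phi_n}}/(2\pi)\}$ if $\beta=\infty$.

\noindent If $v_ne_n^5\log v_n\to0$, the bias term in $\mathcal T_n$ may be omitted.
\end{theorem}

Taking $I_n=\{x\}$ and $\el_n=\eu_n=\e_n$ in Theorem \ref{t1} gives the following corollary. Its hypotheses imply Assumption \ref{a4} and \eqref{strong}, because then $w_n=v_n\e_n$, $\e_n=O(w_n^{-1/4})$ and $\Delta_n=o(w_n^{-1/2})$.

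\begin{cor}[Pointwise case]\label{c1}
Let Assumptions \ref{a1}--\ref{a3} hold and let $x\in I$. If $v_n\e_n\to\infty$, $v_n\e_n^5=O(1)$, $v_n\e_n\Delta_n^2\to0$ and $h_n/\e_n\to\phi\in[0,\infty)$, then
\[
\sqrt{\e_n\hat L_n(x)}\,\big(\hat M_n^2(x)-M^2(x)-\e_n^2\Gamma_\phi(x)\big)\Rightarrow N\big(0,\tfrac12\theta_\phi M^4(x)\big).
\]
\end{cor}

In the stationary case $v_n$ is a constant multiple of $T$, so all conditions can be read with $T$ in place of $v_n$.

\begin{remark}
Corollary \ref{c1} gives the two normal limits of \cite{song}, with local time estimated from the inner window. With $v_n$ in the role of local time, the sampling condition there is $\Delta_n\log(1/\Delta_n)=o((h_n\wedge\e_n)^2/v_n^2)$. At $\e_n\asymp v_n^{-1/5}$ it requires $\Delta_n=o(v_n^{-12/5})$, whereas $\Delta_n=o(v_n^{-2/5})$ suffices here. We do assume a compactly supported kernel and $p>4$, while \cite{song} lists only a moment above two; the limiting variance, however, already requires the fourth moment. No result of \cite{song} is used in our proofs.
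\end{remark}

\begin{remark}
Take $\hat\e_n=\Lambda_n(I)^{-\gamma}$ with $1/5<\gamma<1$ and a fixed $\phi>0$. Under the last condition in \eqref{band}, the band
\[
\hat M_n^2(x)\pm\Big(\hat a_n+\frac{d_n+z}{\hat a_n}\Big)\hat V_n(x)^{1/2},\qquad x\in I,
\]
has asymptotic coverage $\exp(-2e^{-z})$. Computing it requires no knowledge of $v_n$, $s$, $M^4$ or the type of recurrence. Note also that all choices $h_n=o(\e_n)$ have the same pointwise limit, but not the same centering in \eqref{gumbel}. The transition occurs at $h_n\asymp\e_n/\log(1/\e_n)$.
\end{remark}

\begin{remark}
For $I_n=I$ and $\e_n=v_n^{-\gamma}$, condition \eqref{strong} means $\gamma<1-4/p$. The same restriction arises in the stationary result \cite[Proposition 2.1]{lw} when it is applied to squared innovations. Theorem \ref{t2} avoids it because a large increment enters $\hat V_n$ as well as $\hat M_n^2$. That self-normalization lowers moment requirements is well known for independent sums \cite{jsw}.
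\end{remark}

The last result shows that the exponent in \eqref{strong} and the order of the sampling condition are sharp. It also explains why we make no almost sure claim: the bandwidth conditions of \cite{song} do not imply the strong consistency stated there.

\begin{prop}\label{sharp}
Let $X_0=0$, $\mu(x)=-x$, $\sigma=1$, $I=[-1,1]$, and let $F$ not depend on $x$.

(i) Let $p>4$, $\gamma\in[1/5,1)$ and $\gamma>1-4/p$. For some $F$, Assumptions \ref{a1}--\ref{a4} hold with $I_n=I$, $\el_n=\eu_n=T^{-\gamma}$ and $\Delta_n=1/T$, but \eqref{expansion} fails.

(ii) Let $F=\delta_1$, let the bandwidth be $e_n=T^{-\gamma}$ with $1/5<\gamma<1$, and let $\Delta_n\le T^{-c}$ for some $c>0$. If $Te_n\Delta_n^2\log T\to\infty$, the probability in \eqref{gumbel} tends to zero.

(iii) Let $F=\delta_1$, so that $M^2=2$. There is a sequence of designs with $h=\e\to0$, $T\e\to\infty$ and $\Delta$ decreasing as fast as desired, along which almost surely $\hat M^2(0)\le3/2$ infinitely often.
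\end{prop}

\section{Detailed proofs}

We usually omit the index $n$ and take $n$ large. The constants $c,C>0$ may change from line to line.

\subsection{Some technical lemmas with proofs}

\begin{lemma}\label{lmom}
Uniformly for $y\in J$, $t\le1$ and $k\in[2,p]$, we have $E_y\sup_{r\le t}|X_r-y|^k\le Ct$. Moreover,
\[
m_\Delta(y):=\Delta^{-1}E_y\xi_0=M^2(y)+O(\Delta),\qquad \Delta^{-1}E_y\xi_0^2=M^4(y)+O(\Delta^{1/2}).
\]
\end{lemma}

\begin{proof}
The first bound follows from the growth conditions by the Burkholder--Davis--Gundy, Kunita and Gronwall inequalities. Put $D_t=X_t-y$. It\^o's formula gives
\begin{align*}
E_y\xi_0&=\int_0^\Delta E_y[M^2(X_t)+2D_t\mu(X_t)]\,dt,\\
E_y\xi_0^2&=\int_0^\Delta E_y[M^4(X_t)+4D_tM^3(X_t)+6D_t^2M^2(X_t)+4D_t^3\mu(X_t)]\,dt.
\end{align*}
By local smoothness and global growth, the first bracket is $M^2(y)+\{(M^2)'(y)+2\mu(y)\}D_t+O(D_t^2)$, and $E_yD_t=O(t)$. The second bracket is $M^4(y)+O(|D_t|+D_t^4)$.
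\end{proof}

We next apply the splitting of Athreya and Ney \cite{an} to the sampled chain. Let $m=\lceil t_0/\Delta\rceil$ and $\Pi_n=\Pi_0P_{m\Delta-t_0}$, so that $P_{m\Delta}(y,\cdot)\ge\alpha\Pi_n$ on $J$. A \emph{trial} starts at the first index $j$ with $Y_j\in J$ and ends at $j+m$. The next trial starts at the first visit to $J$ from $j+m$ on, and so forth. At its end, a trial from $y$ to $y'$ is declared successful with probability $\alpha\{d\Pi_n/dP_{m\Delta}(y,\cdot)\}(y')$, by independent randomization.

Let $\mathcal F_j$ be generated by the chain and these decisions up to index $j$. The chain is Markov for this filtration. Given the past at its start, a trial succeeds with probability $\alpha$, and its endpoint then has law $\Pi_n$. Let $\tau_0<\tau_1<\cdots$ be the ends of the successful trials. For $k\ge1$, \emph{cycle} $k$ consists of the indices $\tau_{k-1}\le j<\tau_k$, and its length is $\ell_k$. Put $N=\max\{k:\tau_k\le n\}$, with $\max\emptyset=0$. Time spent in a set by the chain means $\Delta$ times the number of visits.

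\begin{lemma}\label{lreg}
(a) All $\tau_k$ are finite. Given $\mathcal F_j$, the time spent in $J$ from $j$ until the next $\tau_k$ has bounded first and second moments.

(b) There are i.i.d.\ elements $C_1,C_2,\dots$, independent of $\tau_0$, such that $\ell_k=\ell(C_k)$ and $(Y_{\tau_{k-1}},\dots,Y_{\tau_k})$ is a function of $(C_k,C_{k+1})$. These functions do not depend on $k$.

(c) The expected time spent in a set $H$ during a cycle is $\kappa s(H)$, where $c\le\kappa=\kappa_n\le C$.

(d) $v\to\infty$, $P(\tau_0\le n/2)\to1$, and $N\asymp_P\Lambda(J)\asymp_Pv$.
\end{lemma}

Part (d) is a version for sampled arrays of the deterministic equivalents of Chen \cite{ch}.

\begin{proof}
(a) From any starting point, $X$ visits $I$ at arbitrarily large times. By Lemma \ref{lmom}, after each such visit it stays in $J$ for time $\Delta$ with probability at least $1/2$. The conditional Borel--Cantelli lemma shows that $Y$ visits $J$ infinitely often. Every visit lies in a trial, $m\Delta\le t_0+1$, and the number of new trials up to a success is geometric.

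(b) The paths $(Y_{\tau_{k-1}},\dots,Y_{\tau_k-m})$ are i.i.d.\ and independent of $\tau_0$. Given all of them, the omitted pieces are independent bridges of the chain. Let $C_k$ be the $k$th path together with a uniform variable generating the following bridge. Here and below, auxiliary variables are realized by the transfer theorem \cite[Theorem 6.10]{ka}.

(c) The chain is Harris recurrent. Its mean cycle occupation measure is therefore its unique $\sigma$-finite invariant measure, up to a factor \cite[\S VII.3]{as}. Since $s$ is invariant, this measure is $\kappa s$. By (a), $\kappa s(J)\le C$. Let $J'\subset O$ be a compact neighbourhood of $J$. For a fixed small $t_1\le t_0$, a trial stays in $J'$ for time $t_1$ with probability at least $1/2$. Hence $\kappa s(J')\ge t_1/2$.

(d) By Fatou's lemma, the time spent in $J$ before index $n/2$ has lower limit at least $\int_0^t1_{\operatorname{int}J}(X_r)dr$ for every $t$. It therefore diverges almost surely. This gives $v\to\infty$ and, by (a), $P(\tau_0\le n/2)\to1$.

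Put $\bar v=n/E(\ell_1\wedge n)\ge1$. Wald's identity and Markov's inequality for the variables $\ell_k\wedge n$ give
\[
EN\le2\bar v,\qquad P(N<k)\le o(1)+2k/\bar v .
\]
Let $O_k$ be the time spent in $J$ during cycle $k$, and $O_0$ the time before $\tau_0$. Then $\sum_{k=1}^NO_k\le\Lambda(J)\le\sum_{k=0}^{N+1}O_k$. By (a) and optional summation, $v\le C\bar v$, so $\bar v\to\infty$. For $k\ge1$ the $O_k$ are one-dependent, with mean $\kappa s(J)$ and bounded variance. Chebyshev's inequality and the lower tail bound for $N$ show that $\bar v/\Lambda(J)=O_P(1)$. Hence $v\ge c\bar v$, and (d) follows.
\end{proof}

In Lemmas \ref{lconc}--\ref{lest} we impose Assumptions \ref{a1}--\ref{a4}, but not \eqref{strong}. Put $q=p/2$ and
\[
u=(v\el)^{1/2}w^{-c_0/4},\qquad \bar\xi_j=\xi_j1_{\{\xi_j\le u\}},\qquad \eta_j=\bar\xi_j-E(\bar\xi_j\mid Y_j).
\]
Assumption \ref{a4} gives $v\el\ge1$ and $u\ge w^{c_0/4}(v\eu)^{1/q}$. We can therefore fix $\rho=w^{-c_1}$, with $c_1>0$ small, such that
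\begin{equation}\label{rho}
\max\big\{\Delta^{1/2},\ \eu,\ u^{2-q},\ u(v\el)^{-1/2},\ v\eu\,u^{-q}\big\}\le\rho^8 .
\end{equation}
By Lemma \ref{lmom}, uniformly for $y\in J$,
\begin{equation}\label{trunc}
\begin{gathered}
P_y(\xi_0>u)\le C\Delta u^{-q},\qquad \Delta^{-1}E_y\bar\xi_0=m_\Delta(y)+O(u^{1-q}),\\
\Delta^{-1}E_y\bar\xi_0^2=M^4(y)+O(\rho^8),\qquad \Delta^{-1}E_y\eta_0^2=M^4(y)+O(\rho^8).
\end{gathered}
\end{equation}

Write $U\prec b$, or $U=\Op(b)$, if for every $\delta>0$, with probability tending to one, $|U|\le w^\delta b$ holds \emph{simultaneously} for all values of the free parameters. Let $I^+\subset J$ be the closed $(\bar\phi+2)\eu$-neighbourhood of $I_n$, so that $v|I^+|\asymp w$. The letter $H$ ranges over all subintervals of $I^+$. Put $k_0=\lceil2v\log w\rceil$ and $L=\kappa N$. With probability tending to one, $v/\log w\le N\le v\log w$.

Call $f_j=f(Y_j,Y_{j+1})$ \emph{admissible with bound} $u_f\ge1$ if $0\le f\le u_f$ and $E_y(f_0+f_0^2)\le C\Delta$ when the starting state is in $J$. The variables $\Delta$, $E(\bar\xi_j\mid Y_j)$ and $E(\eta_j^2\mid Y_j)$ are admissible with bound $1$. The variables $\bar\xi_j$ and $\bar\xi_j^2/u$ are admissible with bound $u$. Write $\bar f(y)=\Delta^{-1}E_yf_0$, and let $A_l(f,H)$ be the sum of $f_j1_H(Y_j)$ over cycle $l$.

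\begin{lemma}\label{lconc}
For admissible $f$ and deterministic $k_1\le k_0$,
\begin{equation}\label{conc}
\max_{k\le k_1}\Big|\sum_{l\le k}A_l(f,H)-k\kappa\int_H\bar fs\Big|\prec\sqrt{k_1|H|}+u_f,\qquad \max_{l\le k_0}A_l(f,I^+)\prec u_f .
\end{equation}
Uniformly over functions $\psi$ on $\mathbb R$ that vanish outside $H$ and have total variation $\|\psi\|_{\rm TV}$,
\begin{equation}\label{bv}
\sum_{j<n}\psi(Y_j)f_j-L\int\psi\bar fs\prec\|\psi\|_{\rm TV}\big(\sqrt{v|H|}+u_f\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $a_j=f_j1_H(Y_j)1_{\{\tau_0\le j<\tau_1\}}$. The indicators are $\mathcal F_j$-measurable. Lemma \ref{lreg} thus gives $E\sum a_j=\kappa\int_H\bar fs$ and $E\sum a_j^2\le C|H|$. It also gives $E(\sum_{i>j}a_i\mid\mathcal F_{j+1})\le C$ on $\{\tau_0\le j<\tau_1\}$. In the inequality
\[
\Big(\sum_j a_j\Big)^r\le r!\sum_{j_1\le\dots\le j_r}a_{j_1}\cdots a_{j_r},
\]
sum out $j_r,\dots,j_3$ by conditioning. Each contributes a factor at most $u_f+C$. The remaining double sum has mean at most $C|H|$. Hence
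\begin{equation}\label{kac}
EA_1(f,H)^r\le C\,r!\,|H|(Cu_f)^{r-2},\qquad r\ge2.
\end{equation}
Bernstein's maximal inequality, applied separately to the even and odd cycles, yields
\begin{equation}\label{bern}
P\Big(\max_{k\le k_1}\Big|\sum_{l\le k}(A_l-EA_l)\Big|>C\big(\sqrt{k_1|H|t}+u_ft\big)\Big)\le4e^{-t}.
\end{equation}
Take $t=\log^2w$ and a union bound over the $O(w^2)$ intervals with endpoints on a grid of mesh of order $1/v$. Since $f\ge0$, every other interval can be bracketed between two such intervals, at a cost $O(k_1/v)$ in the means. This proves the first part of \eqref{conc}. The second follows from \eqref{kac}, since
\[
k_0P\big(A_1(f,I^+)>w^\delta u_f\big)\le C_rw^{1-\delta r}\log w .
\]
The indices before $\tau_0$ contribute $O_P(1)$ by Lemma \ref{lreg}(a), and the last incomplete cycle contributes $\Op(u_f)$. This proves \eqref{bv} for indicators of intervals. Integration by parts gives the general case.
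\end{proof}

Applying \eqref{conc} to the two terms of $\eta_j$, we obtain
\begin{equation}\label{noise}
\max_{k\le k_1}\Big|\sum_{l\le k}A_l(\eta,H)\Big|\prec\sqrt{k_1|H|}+u,\qquad \max_{l\le k_0}|A_l(\eta,H)|\prec u.
\end{equation}

Under regular variation, asymptotic independence of the clock and the noise is classical; see \cite{hl}. The next lemma provides a quantitative substitute for any law of $\ell_1$.

\begin{lemma}\label{ldec}
There are a copy $(C_l')$ of $(C_l)$ and an integer variable $N^*$ independent of $(C_l')$ such that
\[
\#\{l\le k_0+1:C_l'\ne C_l\}\prec\rho^{-6},\qquad P(|N-N^*|\le2r)\to1,\quad r=\lceil\rho^2v\rceil .
\]
\end{lemma}

\begin{proof}
Let $p_*=\rho^{-6}/v$, which tends to zero by \eqref{rho}. Breaking ties at random, choose a number $d$ and i.i.d.\ marks $\iota_l\in\{0,1\}$ with mean $p_*$, such that $\ell_l\ge d$ if $\iota_l=1$ and $\ell_l\le d$ otherwise. Write $C_l=C_l^{\iota_l}$, where $\iota_l,C_l^0,C_l^1$ are independent and $C_l^i$ has the conditional law given mark $i$.

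Take new independent copies $\iota_l',\tilde C_l^1$ of $\iota_l,C_l^1$. Let $C_l'=C_l^0$ if $\iota_l'=0$, and $C_l'=\tilde C_l^1$ otherwise. Then $P(C_l'\ne C_l)\le2p_*$, which proves the first claim.

Put $a=E\ell(C_1^0)\le d$ and
\[
\tau_k^*=\tau_0+\sum_{l\le k}\{\iota_l\ell(C_l^1)+(1-\iota_l)a\},\qquad N^*=\max\{k:\tau_k^*\le n\}.
\]
This $N^*$ is independent of $(C_l')$. The differences $\tau_k-\tau_k^*$ form a centered random walk with step variance at most $ad$. By Kolmogorov's inequality,
\[
\max_{k\le k_0}|\tau_k-\tau_k^*|=O_P\big(\sqrt{k_0ad}\big).
\]

Divide the indices up to $k_0$ into consecutive groups of size $r$. Since $rp_*\ge\rho^{-4}$, Chernoff's bound shows that every full group has at least $rp_*/2$ marks equal to one, with probability tending to one. Across each full group, $\tau^*$ then increases by at least
\[
\max(ra,rp_*d/2)\ge r\sqrt{p_*ad/2}\ge\rho^{-1}\sqrt{vad/2}.
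\]
This is of larger order than $\sqrt{k_0ad}$. Any $2r$ consecutive indices contain a full group. Hence, with probability tending to one, $\tau^*_{N-2r}<\tau_N\le n<\tau_{N+1}<\tau^*_{N+1+2r}$.
\end{proof}

For a Brownian motion $B$, let $B(H)$ be its increment over $H$, and put $\mathcal W(H)=\int_H\sqrt{sM^4}\,dB$. Gaussian maximal inequalities on a grid of mesh of order $1/v$ give
\begin{equation}\label{mod}
|B(H)|+|\mathcal W(H)|\prec\sqrt{|H|+1/v}.
\end{equation}
The idea of a separate Skorokhod embedding for each small spatial cell, used next, is due to Neumann and Kreiss \cite{nk}.

\begin{lemma}\label{lemb}
For any deterministic integers $k=k_n\in[v/\log w,v\log w]$, there is a Brownian motion $B$ such that
\[
\sum_{l\le k}A_l(\eta,H)-\sqrt{k\kappa}\,\mathcal W(H)\prec\rho\sqrt{v(|H|+\el)}.
\]
\end{lemma}

\begin{proof}
Partition $I^+$ into cells $E_i$ of equal length $b\asymp\rho^2\el$. There are $O(w)$ cells. By \eqref{rho}, $kb\ge u^2$ and $u/\sqrt{kb}\prec\rho^7$.

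Construct the chain after $\tau_0$ step by step. When $Y_j\in I^+$, take a fresh Brownian motion $W^j$ and Skorokhod's randomized exit time $\vartheta_j$ for the conditional law of $\eta_j$ \cite[Chapter 14]{ka}. Then draw $Y_{j+1}$ from its conditional law given $Y_j$ and $\eta_j=W^j(\vartheta_j)$. This preserves the law of the split chain. Conditionally on the past of the construction,
\[
E\vartheta_j=E\eta_j^2,\qquad E\vartheta_j^r\le C_rE|\eta_j|^{2r}\le C_r\Delta u^{2r-2}\quad(r\ge2).
\]

Let $\Theta_i$ be the sum of the $\vartheta_j$ with $\tau_0\le j<\tau_k$ and $Y_j\in E_i$. Put $t_i=k\kappa\int_{E_i}sM^4\asymp kb$. By \eqref{trunc} and \eqref{conc}, the compensator of $\Theta_i$ is $t_i\{1+\Op(\rho^7)\}$. By \eqref{bern}, the time spent in $E_i$ during these cycles has $L^r$ norm $O(kb)$ for every $r$. The martingale Rosenthal inequality therefore bounds the $r$th absolute moment of $\Theta_i$ minus its compensator by
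\[
C_r\{(u^2kb)^{r/2}+u^{2r-2}kb\}\le C_r(u^2kb)^{r/2}.
\]
A union bound with $r$ large shows that the event $\Omega_0=\{|\Theta_i-t_i|\le\rho^2t_i\text{ for all }i\}$ has probability tending to one.

Give cell $i$ the time budget $t_i^+=(1+\rho^2)t_i$. Shorten each $\vartheta_j$ to a stopping time $\vartheta_j'$ by stopping when the budget of its cell is exhausted, without changing the chain. Let $\Theta_i'\le t_i^+$ be the time used. With fresh independent standard normal variables $\zeta_i$, set
\[
U_i=\sum_{\tau_0\le j<\tau_k}W^j(\vartheta_j')1_{E_i}(Y_j)+\sqrt{t_i^+-\Theta_i'}\;\zeta_i .
\]
Let $i(j)$ be the cell of $Y_j$. For real numbers $z_i$, the successive products of
\[
\exp\big\{\mathrm i\,z_{i(j)}W^j(\vartheta_j')+\tfrac12z_{i(j)}^2\vartheta_j'\big\}
\]
form a bounded martingale. Optional stopping at $\tau_k$ gives $E\exp(\mathrm i\sum z_iU_i)=\exp(-\frac12\sum z_i^2t_i^+)$. The $U_i$ are thus independent $N(0,t_i^+)$ variables, and we may choose $B$ with $U_i=\sqrt{(1+\rho^2)k\kappa}\,\mathcal W(E_i)$.

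On $\Omega_0$ no time is shortened. If $H$ is a union of consecutive cells, the terms added over $H$ then have a conditionally Gaussian sum with variance at most $C\rho^2k|H|$. A union bound and \eqref{mod} prove the claim for such $H$. A general interval has at most two partial cells. By \eqref{noise} and \eqref{mod}, they contribute $\Op(\sqrt{vb}+u)=\Op(\rho\sqrt{v\el})$.
\end{proof}

\begin{lemma}\label{lcoup}
Let $S(H)=\sum_{j<n}\eta_j1_H(Y_j)$ and $L^*=\kappa(N^*\vee1)$. Then $L^*\asymp_Pv$ and $L/L^*=1+\Op(\rho^2)$. There is a Brownian motion $B$, independent of $L^*$, such that
\[
S(H)-\sqrt{L^*}\,\mathcal W(H)\prec\rho\sqrt{v(|H|+\el)}.
\]
\end{lemma}

\begin{proof}
The claims about $L^*$ follow from Lemmas \ref{lreg} and \ref{ldec}. Let $A_l'$ be the cycle sums computed from $(C_l')$. They also satisfy \eqref{noise}. Changing one $C_l$ affects at most two cycle sums, and the two incomplete pieces of the sample contribute $\Op(u)$. Thus
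\[
S(H)-\sum_{l\le N}A_l'(\eta,H)\prec\rho^{-6}u\le\rho^2\sqrt{v\el}.
\]
Condition on $N^*=k\in[v/\log w,v\log w]$, which does not change the law of $(C_l')$. Apply \eqref{noise} to the $4r$ cycles following cycle $k-2r$, where $r=\lceil\rho^2v\rceil$. It shows that replacing $N$ by $k$ costs $\Op(\rho\sqrt{v|H|}+u)$ on the event $|N-k|\le2r$.

Finally, draw $B$ from its conditional law given $(C_l')$ in the coupling of Lemma \ref{lemb} for this $k$. That lemma holds for every sequence $k_n$, so its error probabilities tend to zero uniformly in $k$. For other values of $N^*$, take any independent Brownian motion. Given $N^*$, the law of $B$ is always Wiener measure, which proves the independence.
\end{proof}

Let $\bar M^2$ and $\bar V$ be defined as $\hat M^2$ and $\hat V$, with $\bar\xi_j$ in place of $\xi_j$. Write $Z=Z_B(x,\e,\phi)$ and
\[
V^*=\frac{\theta_\phi M^4(x)}{2\e L^*s(x)},\qquad R_\Delta=\int g\,(m_\Delta-M^2)\,d\Lambda .
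\]
Since $g\ge0$ and $\int g\,d\Lambda=1$, we have $|R_\Delta|\le C\Delta$.

\begin{lemma}\label{lest}
Uniformly in $(x,\e,\phi)\in I_n\times[\el,\eu]\times[0,\bar\phi]$,
\begin{gather*}
\hat L(x)=L^*s(x)\{1+\Op(\rho^2)\},\qquad \bar V(x)=V^*\{1+\Op(\rho^2)\},\\
\bar M^2(x)-M^2(x)-\e^2\Gamma_\phi(x)=\sqrt{V^*}\{Z+\Op(\rho)\}+R_\Delta+o(\e^2).
\end{gather*}
\end{lemma}

\begin{proof}
\textbf{Weights.} By \eqref{bv}, for $|y-x|\le\bar\phi\e$,
\begin{equation}\label{den}
\Lambda(H_y)=2\e L^*s(x)\{1+\Op(\rho^2)\}.
\end{equation}
This proves the first assertion.

Let $d_W$ be the Wasserstein distance of order one. Let $Q^s$ have density proportional to $K((y-x)/h)s(y)$, and let $Q^0$ have density $h^{-1}K((y-x)/h)$. Both are $\delta_x$ when $h=0$. We claim that
\begin{equation}\label{wass}
d_W(Q,Q^s)\prec\sqrt{h/v}.
\end{equation}
Fix $\delta>0$. If $vh\le w^\delta$, use $d_W\le2h\le2w^{\delta/2}\sqrt{h/v}$. Otherwise, let $\psi$ be $1$-Lipschitz with $\psi(x)=0$. By \eqref{bv}, the numerator and denominator of $\int\psi\,dQ$ differ from their counterparts under $Ls$ by $\Op(h\sqrt{vh})$ and $\Op(\sqrt{vh})$. The denominator is of order $Lh$, and \eqref{wass} follows. Since $d_W(Q^s,Q^0)\le Ch^2$, we also have
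\begin{equation}\label{wass0}
d_W(Q,Q^0)\prec\rho^8\e .
\end{equation}
The same argument shows that the normalized restrictions of $\Lambda$ and $s$ to $H_y$ are at distance $\Op(\sqrt{\e/v})$.

\textbf{Bias.} By \eqref{trunc},
\[
\bar M^2(x)=\int\frac{S(H_y)}{\Lambda(H_y)}Q(dy)+\int gM^2d\Lambda+R_\Delta+O(u^{1-q}),
\]
and $u^{1-q}\le\rho^{16}(v\e)^{-1/2}$ by \eqref{rho}. In the second term, replace the inner and outer empirical averages by the averages weighted with $s$. This costs $\Op(\sqrt{\e/v})=\Op(\rho^8(v\e)^{-1/2})$. By Taylor's formula, the inner average is then $M^2(y)+\e^2\Gamma_0(y)+o(\e^2)$. Its $Q^s$-average is $M^2(x)+\e^2\Gamma_\phi(x)+o(\e^2)$. Both remainders are deterministic and uniform.

\textbf{Noise.} The function $\sqrt{sM^4}$ is Lipschitz on $J$. Lemma \ref{lcoup}, integration by parts and \eqref{mod} give
\begin{equation}\label{local}
S(H_y)=\sqrt{L^*s(x)M^4(x)}\,\{B(H_y)+\Op(\rho\sqrt\e)\},\qquad |y-x|\le\bar\phi\e .
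\end{equation}
Couple $Q$ and $Q^0$ optimally. By \eqref{mod}, \eqref{wass0} and Jensen's inequality,
\[
\int B(H_y)(Q-Q^0)(dy)\prec\sqrt{d_W(Q,Q^0)+1/v}\prec\rho\sqrt\e .
\]
Also $\int B(H_y)Q^0(dy)=\sqrt{2\theta_\phi\e}\,Z$. Together with \eqref{den}, this proves the expansion of $\bar M^2$.

\textbf{Variance.} The function $g$ is a mixture of indicators, so $\|g^2\|_{\rm TV}\prec(v\e)^{-2}$. Apply \eqref{bv} with $f_j=\bar\xi_j^2/u$, and use \eqref{trunc}:
\[
\bar V(x)=Ls(x)M^4(x)\{1+O(\rho^8)\}\int g(a)^2da+\Op\big(\rho^8/(v\e)\big).
\]
By \eqref{den}, $g(a)=Q(H_a)\{1+\Op(\rho^2)\}/(2\e L^*s(x))$. Moreover, $Q^0(H_a)=2G_\phi((a-x)/\e)$ and $\int|Q(H_a)-Q^0(H_a)|da\le2d_W(Q,Q^0)$. The assertion about $\bar V$ follows from \eqref{wass0}.
\end{proof}

The last lemma adapts the method of Pickands \cite{pi} to a covariance that changes with the length of the interval. For fixed $\phi$ it is contained in \cite{br}.

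\begin{lemma}\label{lext}
Let $R\to\infty$, $a=\sqrt{2\log R}$, and let $\phi=\phi_R\in[0,\bar\phi]$ satisfy $a^2\phi\to\beta\in[0,\infty]$. For $\beta<\infty$, the constant $\mathcal H(\beta)$ exists in $(0,\infty)$. Define $d$ as in Theorem \ref{t2}, with $a$ in place of $\hat a_n$, and put $\omega=a+(d+z)/a$. Then
\[
P\Big(\sup_{0\le t\le R}|Z_B(t,1,\phi)|\le\omega\Big)\to\exp(-2e^{-z}).
\]
Without the absolute value, the limit is $\exp(-e^{-z})$.
\end{lemma}

\begin{proof}
\textbf{Covariance.} Write $Z(t)=Z_B(t,1,\phi)$, and let $U$ have density $K*K$. The covariance of $Z$ is
\[
r(t)=\theta_\phi^{-1}E(1-|t+\phi U|/2)_+ .
\]
It is nonnegative and vanishes for $t\ge2(1+\bar\phi)$. For $\phi\le1/2$ and $0\le t\le1$,
\[
2\theta_\phi(1-r(t))=E|t+\phi U|-\phi E|U|=\operatorname{Var}\chi_\phi(t).
\]
The function $E|t+U|-E|U|$ is positive for $t>0$. It is equivalent to $t^2\int K^2$ at zero and to $t$ at infinity. For $1/2\le\phi\le\bar\phi$, we have $1-r(t)\sim\lambda_\phi t^2/2$ uniformly as $t\to0$. For $t$ bounded away from zero, $r(t)$ is bounded away from one by compactness. It follows that
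\[
\lambda_\phi\asymp1/\phi,\qquad 1-r(t)\asymp\min\{1,t^2/(t+\phi)\},
\]
and that $1-r(t)\sim\lambda_\phi t^2/2$ whenever $t/\phi\to0$.

If $\beta<\infty$, put $\varsigma=a^{-2}$ and $\chi=\chi_\beta$. If $\beta=\infty$, put $\varsigma=(a\sqrt{\lambda_\phi})^{-1}$ and $\chi(t)=t\zeta$ with $\zeta$ standard normal. In both cases $d=O(\log a)$ and $1/\varsigma=O(a^2)$. The function $\psi_R(t)=2\omega^2(1-r(\varsigma t))$ satisfies
\begin{equation}\label{psi}
\psi_R(t)\to\operatorname{Var}\chi(t),\qquad \psi_R(t)\le C(t+t^2),\qquad \psi_R(t)\ge c\min(t,a^2)\quad(t\ge1),
\end{equation}
where the convergence is locally uniform.

\textbf{Local exceedances.} Let $\Psi=P(Z(0)>\omega)$, and let $E\subset[0,\infty)$ be compact with $0\in E$. The process $\chi^R(t)=\omega\{Z(\varsigma t)-r(\varsigma t)Z(0)\}$ is independent of $Z(0)$. By \eqref{psi}, it converges weakly to $\chi$, uniformly on compact sets. Conditioning on $Z(0)=\omega-y/\omega$ gives
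\begin{align*}
\frac{P(\sup_{\varsigma E}Z>\omega)}{\Psi}
&=(1+o(1))\int e^{y-y^2/(2\omega^2)}P\Big(\sup_{t\in E}\{\chi^R(t)-\tfrac12\psi_R(t)-r(\varsigma t)y\}>0\Big)dy\\
&\longrightarrow \mathfrak h(E):=\mathbb E\exp\sup_{t\in E}\{\chi(t)-\tfrac12\operatorname{Var}\chi(t)\}.
\end{align*}
Borell's inequality justifies the dominated convergence. By considering $Z(0)+Z(\varsigma t)$, we also get
\begin{equation}\label{pair}
P(Z(0)>\omega,\ Z(\varsigma t)>\omega)\le\Psi e^{-\psi_R(t)/8}.
\end{equation}

Fix $l>0$ and put $p_l=\varsigma P(\sup_{[0,l]}Z>\omega)/(l\Psi)$. A union bound over blocks of length $\varsigma S$ gives $\limsup p_l\le\mathfrak h([0,S])/S$. Now let $S$ and $1/\delta$ be integers, and restrict the blocks to the grid $\varsigma\delta\mathbb Z$. By \eqref{psi} and \eqref{pair}, the sum over pairs of grid points in different blocks is at most $C_\delta\Psi$ per block, with $C_\delta$ independent of $S$. Bonferroni's inequality yields
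\[
\liminf p_l\ge\frac{\mathfrak h([0,S]\cap\delta\mathbb Z)-C_\delta}{S}
\ge\frac{\mathfrak h([0,S])-C_\delta}{S}-\big\{\mathfrak h([0,1])-\mathfrak h([0,1]\cap\delta\mathbb Z)\big\}.
\]
The last step is a union bound over the unit intervals in which the grid misses an exceedance. Let $S\to\infty$ and then $\delta\to0$. This shows that $\mathcal H=\lim_S\mathfrak h([0,S])/S$ exists, is finite, and equals $\lim p_l$. Bonferroni's inequality for the single points of a grid with large mesh $\delta$ gives $\mathcal H\ge\delta^{-1}(1-\sum_{k\ge1}e^{-ck\delta})>0$. For $\chi(t)=t\zeta$, direct integration gives $\mathfrak h([0,S])=1+S/\sqrt{2\pi}$.

\textbf{Conclusion.} In both cases the choice of $d$ gives $R\mathcal H\Psi/\varsigma\to e^{-z}$. Hence $R\,P(\sup_{[0,l]}Z>\omega)\to le^{-z}$. Since $r\ge0$, Borell's inequality for $Z(t)-Z(t')$ bounds the probability of passing both $\omega$ and $-\omega$ on $[0,l]$ by $e^{-(1+o(1))\omega^2}=o(1/R)$. The corresponding limit for $|Z|$ is therefore $2le^{-z}$.

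Divide $[0,R]$ into intervals of length $l$ separated by gaps of length $2(1+\bar\phi)$. The maxima over these intervals are independent. The probability of an exceedance in the gaps has upper limit $O(1/l)$. Letting $l\to\infty$ completes the proof.
\end{proof}

\subsection{The proof of Theorem \ref{t1}}

\begin{proof}
Under \eqref{strong}, $u^q\ge w^{1+c_0/2}$. By \eqref{trunc} and Lemma \ref{lreg}, the expected number of $j<\tau_{k_0}$ with $Y_j\in I^+$ and $\xi_j>u$ is at most
\[
C(1+k_0|I^+|)u^{-q}\le Cw^{-c_0/2}\log w\to0.
\]
Also $P(\tau_{k_0}>n)\to1$. With probability tending to one, therefore, $\hat M^2=\bar M^2$ and $\hat V=\bar V$ for all $(x,\e,\phi)$. The theorem follows from Lemmas \ref{lcoup} and \ref{lest}, with any $c<c_1$.
\end{proof}

\subsection{The proof of Theorem \ref{t2}}

\begin{proof}
Take $I_n=I$, $\el=e_n/\log v$ and $\eu=e_n\log v$. Then $w\asymp v$, and \eqref{band} implies Assumption \ref{a4} because $p>4$. The quantities $\log v$, $\log(1/e_n)$ and $\log(1/\rho)$ have the same order.

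\textbf{The truncated statistic.} Put $\e^*=b_n(L^*s(I))^{-\gamma}$, which is independent of $B$. By \eqref{bv} and Lemma \ref{lcoup}, $\hat\e/\e^*=1+\Op(\rho^2)$. Both bandwidths are $\asymp_Pe_n$, so they lie in $[\el,\eu]$ with probability tending to one.

Define $\bar{\mathcal T}$ as $\mathcal T$, using $\bar M^2$ and $\bar V$. By \eqref{band}, the last two terms in the expansion of Lemma \ref{lest} are $o_P(\sqrt{V^*/\log v})$. By \eqref{mod}, replacing $\hat\e$ by $\e^*$ changes $Z$ by $\Op(\rho)$. Hence
\begin{equation}\label{tbar}
\sup_{x\in I}|\bar{\mathcal T}(x)-Z_B(x,\e^*,\phi_n)|=o_P\big((\log v)^{-1/2}\big).
\end{equation}
Conditionally on $L^*$, apply Brownian scaling and Lemma \ref{lext} with $R=|I|/\e^*$. The lemma holds along every sequence of bandwidths in $[\el,\eu]$, hence uniformly over that range. Since $\hat a^2-2\log R\to0$ in probability, \eqref{gumbel} holds for $\bar{\mathcal T}$. In particular,
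\begin{equation}\label{size}
\sup_I\bar{\mathcal T}^2=(2+o_P(1))\log(1/e_n).
\end{equation}

\textbf{Large increments.} Let $D(x)$ be the number of $j<n$ with $g(Y_j)>0$ and $\xi_j>u$. If $z_1,\dots,z_{D(x)}$ are the corresponding values of $g(Y_j)\xi_j$, then
\[
\mathcal T=\frac{\bar{\mathcal T}\sqrt{\bar V}+\sum z_i}{(\bar V+\sum z_i^2)^{1/2}}.
\]
Thus $\mathcal T(x)=\bar{\mathcal T}(x)$ if $D(x)=0$. In all cases, the Cauchy--Schwarz inequality gives $\mathcal T(x)^2\le\bar{\mathcal T}(x)^2+D(x)$. We shall prove that, with probability tending to one,
\begin{equation}\label{goal}
\bar{\mathcal T}(x)^2+D(x)\le2\log(1/e_n)-3\log(1/\rho)\qquad\text{whenever }D(x)\ge1.
\end{equation}
By \eqref{size}, the suprema of $|\mathcal T|$ and $|\bar{\mathcal T}|$ then coincide with probability tending to one, which gives \eqref{gumbel}.

For $(x,\e)\in I\times[\el,\eu]$, let $H$ be the interval with center $x$ and radius $(\bar\phi+2)\e$. Put $G_j=G_{\phi_n}((Y_j-x)/\e)$ and
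\[
\Sigma=\sum_{j<n}G_j\eta_j,\qquad \mathcal V=\sum_{j<n}G_j^2E(\eta_j^2\mid Y_j),\qquad D'=\sum_{j<n}\iota_j,\quad \iota_j=1_{\{Y_j\in H,\ \xi_j>u\}}.
\]
We have $\Sigma=\frac12\int S(H_y)Q^0(dy)$. By \eqref{bv} and \eqref{local},
\begin{equation}\label{sig}
\mathcal V=\tfrac12\theta_{\phi_n}\e L^*s(x)M^4(x)\{1+\Op(\rho^2)\},\qquad \Sigma/\sqrt{\mathcal V}=Z_B(x,\e,\phi_n)+\Op(\rho).
\end{equation}
Since $|G_j\eta_j|\le u$, for every real $t$,
\[
E\big(e^{tG_j\eta_j}\rho^{-7\iota_j}\mid\mathcal F_j\big)\le1+\tfrac12t^2e^{|t|u}G_j^2E(\eta_j^2\mid Y_j)+Ce^{|t|u}\rho^{-7}\Delta u^{-q}1_H(Y_j).
\]
For $|t|u\le1$, iteration gives
\begin{equation}\label{super}
E\exp\Big\{t\Sigma-\tfrac12t^2e^{|t|u}\mathcal V+7D'\log(1/\rho)-C\rho^{-7}u^{-q}\Lambda(H)\Big\}\le1.
\end{equation}

Let $x$ and $\e$ range over grids of mesh of order $\rho\el$. Let $t=i\rho(ve_n)^{-1/2}$ with integers $|i|\le\rho^{-2}$, so that $|t|u\le\rho^7$. There are $O(e_n^{-1}\rho^{-4}\log^3v)$ triples. By Markov's inequality, with probability tending to one, all the exponents in \eqref{super} are at most $\log(1/e_n)+5\log(1/\rho)$.

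By \eqref{rho} and \eqref{bv}, $\rho^{-7}u^{-q}\Lambda(H)\prec\rho$. By \eqref{sig}, $\Sigma/\mathcal V\prec(ve_n)^{-1/2}$, so this ratio lies within the range of the grid for $t$. At the nearest grid value,
\[
t\Sigma-\tfrac12t^2e^{|t|u}\mathcal V=\frac{\Sigma^2}{2\mathcal V}+\Op(\rho^2).
\]
Consequently, simultaneously at all grid points,
\[
\Sigma^2/\mathcal V\le2\log(1/e_n)+(10-14D')\log(1/\rho)+o_P(1).
\]
Where $D'\ge1$, this implies
\[
\Sigma^2/\mathcal V+D'\le2\log(1/e_n)-4\log(1/\rho)+1+o_P(1).
\]
For any $x\in I$, take the grid point nearest to $(x,\hat\e)$. Its interval $H$ contains the support of $g$, so $D'\ge D(x)$. By \eqref{mod}, \eqref{tbar} and \eqref{sig}, $\bar{\mathcal T}(x)=\Sigma/\sqrt{\mathcal V}+o_P(1)$ uniformly in $x$. This proves \eqref{goal}.

Finally, $\hat V\ge\bar V$. Omitting the bias term therefore changes $\mathcal T$ by $O_P(\sqrt{ve_n^5})$, uniformly, which proves the last assertion.
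\end{proof}

\subsection{The proof of Proposition \ref{sharp}}

\begin{proof}
Each example is an ergodic Ornstein--Uhlenbeck process, so $v\asymp T$. Because of its Gaussian component, the invariant and transition densities are smooth and positive, and the transition density is at most $C(1+t^{-1/2})$. Thus Assumption \ref{a2} holds.

(i) Choose $p<p'<4/(1-\gamma)$. Let $F$ be the symmetric probability measure with $F(\{|z|>t\})=t^{-p'}$ for $t\ge1$, and take $\phi=0$. Lemma \ref{lest} applies. If \eqref{expansion} also held, we would have $\hat M^2-\bar M^2\prec(T\e)^{-1/2}$. Evaluation at $x=Y_j$ would give
\[
\max\{\xi_j:j<n,\ Y_j\in I\}\prec T^{(1-\gamma)/2}.
\]
On the other hand, the event of a single jump and symmetry give $P_y(\xi_0>t)\ge c\Delta t^{-p'/2}$ for $t\ge1$. The probability that the maximum is at most $t$ while $\Lambda(I)\ge T/\log T$ is therefore at most $\exp(-cTt^{-p'/2}/\log T)$. Since $2/p'>(1-\gamma)/2$, this is a contradiction.

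(ii) Theorem \ref{t1} applies with $p$ large. Here $E_y\xi_0=(1-e^{-\Delta})^2y^2+1-e^{-2\Delta}$. Thus $m_\Delta(y)-2=\Delta(y^2-2)+O(\Delta^2)$, and $R_\Delta\le-\Delta/2$ on $I$. Lemma \ref{lest} gives
\[
\sup_I|\mathcal T|\ge\sup_I(-Z)+c\Delta\sqrt{L^*e_n}-o_P\big((\log T)^{-1/2}\big).
\]
The second term, multiplied by $\hat a_n$, diverges in probability. The one-sided part of Lemma \ref{lext} proves the claim.

(iii) For $k\ge2$ let $T_k=2^{k^2}$, $h_k=\e_k=\sqrt{\log k}/T_k$ and $U_k=[-3\e_k,3\e_k]$. Put $A_k(t)=\int_0^t1_{U_k}(X_r)dr$. This is the compensator of the number of jumps starting in $U_k$.

The density bound gives $\sup_yE_yA_k(1)\le C\e_k$. By Khasminskii's lemma, $\sup_yE_y\exp\{A_k(1)/(2C\e_k)\}\le2$. The Markov property yields $P(A_k(T_k)>C'\e_kT_k)\le e^{-T_k}$. Also $\sum_kEA_k(T_{k-1})<\infty$. Hence, almost surely for all large $k$, we have $A_k(T_k)<\log k$ and no jump starts in $U_k$ before $T_{k-1}$.

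From $T_{k-1}$, run the process until $T_k$ or until $A_k$ has increased by $\log k$, whichever comes first. Let $E_k$ be the event that no jump starts in $U_k$ during this period. The indicator of no such jump so far, multiplied by the exponential of the increase of $A_k$, is a bounded martingale. So $E_k$ has conditional probability at least $1/k$ given the path up to $T_{k-1}$. By the conditional Borel--Cantelli lemma, infinitely many $E_k$ occur. The events
\[
E_k'=\{\text{no jump starts in $U_k$ up to time $T_k$}\}
\]
thus occur infinitely often, almost surely.

Fix $k$ and let $\Delta\to0$. On $E_k'$, both $\sum_j1_H(Y_j)\xi_j$ and $\Lambda(H)$ converge in probability to $\int_0^{T_k}1_H(X_t)dt$ for every interval $H\subset[-2\e_k,2\e_k]$. By monotonicity the convergence is uniform in $H$. Every window used in $\hat M^2(0)$ contains $[0,\e_k]$ or $[-\e_k,0]$, and both have positive occupation time because $X_0=0$. Hence $\hat M^2(0)\to1$ in probability on $E_k'$. For all sufficiently small $\Delta_k$ we therefore have $P(E_k',\ \hat M^2(0)>3/2)\le2^{-k}$. The Borel--Cantelli lemma completes the proof.
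\end{proof}

\end{document}
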